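# Same-Order Approximation by Simple Poles: The Worst-Case Conditioning Is Polylogarithmic in the Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple pole approximation replaces a stable transfer matrix by a sum of first order terms. Such a sum is numerically useful only if its terms are far from linearly dependent. We study the best achievable condition number in discrete time, when the number of terms equals the McMillan degree $n$ and complex coefficients are allowed. Every stable system with settling time $T$ has such an approximation with relative $\mathcal H_2$ and $\mathcal H_\infty$ error $\epsilon$ and condition number at most $((1+\log T)/\epsilon)^{a_1}$. The exponent is absolute, so the bound does not depend on $n$ or on the numbers of inputs and outputs. For the $\mathcal H_2$ error alone, $T$ can be replaced by $\min\{n,T\}$. Conversely, we construct real multichannel systems for which every approximation with at most $n$ terms and a fixed small error has condition number at least a constant times $(\log T)^{a_0}$, with $a_0>0$. The worst case therefore grows as $(\log T)^{\Theta(1)}$. The same law holds for diagonalizing a stable contraction while approximating all of its powers. The upper bound gives a suboptimality certificate for system level synthesis with stable plants.

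## I. Introduction

System level synthesis (SLS) turns optimal feedback design into a convex problem over closed-loop responses [3]. Fisher, Hug, and Dörfler [1], [2] make this problem finite dimensional by the simple pole approximation (SPA), which expands the responses in first order terms. Their motivation is the design of systems with widely separated time scales, for which finite impulse responses need a number of terms comparable to the settling time. They aim for a small expansion whose quality does not depend on that time.

The certificates in [1], [2] control the error of the expansion but not its conditioning. Their construction approximates a repeated pole by nearby simple poles $p_i$, with coefficients $\prod_{j\ne i}(p_i-p_j)^{-1}$. These diverge as the accuracy improves, and the Gram matrix of the basis becomes singular. Nearly dependent bases are also a concern for diagonal state space models in machine learning [17]. This raises a basic question. If the poles may be chosen freely, can every stable system be approximated by a well conditioned expansion of the same order, regardless of its time scales?

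This paper shows that the answer is no, and that the loss is only polylogarithmic. Theorem 1 gives expansions of the original order whose condition number is polynomial in $\log T$ and $1/\epsilon$, for any number of channels. Their coefficients may be complex. Theorem 2 shows that a power of $\log T$ is necessary at a fixed accuracy. The systems in Theorem 2 are networks of $m$ delay lines, and the lower bound is also a power of $m$. Hence no bound depending on the accuracy alone is possible.

The closest earlier results concern approximate diagonalization. Proving a conjecture of Davies [4], Banks, Kulkarni, Mukherjee, and Srivastava [5] showed that every $n\times n$ contraction is within $\delta$ of a matrix with eigenvector condition number at most $4n^{3/2}(1+1/\delta)$. A deterministic regularization is given in [6]. These results control one time step. To control the whole response with them one takes $\delta$ of order $\epsilon/T$, which gives $O(n^{3/2}T/\epsilon)$. Theorem 1 is polylogarithmic in the smaller of $n$ and $T$. One step of its proof, Lemma 3, is a one-step bound independent of dimension, of the kind asked for in [7]. Theorem 2 shows that this independence cannot extend to all times.

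For scalar lossless systems, the problem is related to the question of Garnett and Jones on approximation by interpolating Blaschke products (see [8]). We do not address the scalar question. Theorem 2 rules out a matrix version with constants independent of the matrix size. Dimension effects are known for resolvent tests of similarity to a normal operator [9], [10] and for vector Carleson embeddings [11]. Those results concern individual operators or measures, whereas here every system in a ball of fixed radius must be ill conditioned.

Several ingredients come from earlier work. Maximizing a product of moduli in order to bound each factor from below is the method used for the complex plank theorem in [12]. We also use the interpolation functions of Jones [13] and resolvent bounds on a grid as in [14]. The lower bound starts from the unboundedness of triangular truncation [15], and makes it robust with an invariant cone argument of the type used in hyperbolic dynamics.

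Section II sets up the problem and Section III reviews SLS. Section IV states the results, Section V describes the example behind the lower bound, Section VI contains the proofs, and Section VII concludes.

## II. Preliminaries

Let $\mathbb D$ be the open unit disk. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. Unmarked norms are Hilbert space norms or induced operator norms. For a square matrix $A$, let $\kappa_V(A)$ be the infimum of $\|V\|\|V^{-1}\|$ over its eigenvector matrices $V$. It is infinite if $A$ is not diagonalizable.

Let $H^2$ be the Hardy space of functions $h(w)=\sum_{k\ge0}h_kw^k$ with values in $\mathbb C^d$. Let $U$ be the backward shift, $(Uh)_k=h_{k+1}$. A subspace $\mathcal M$ is *invariant* if $U\mathcal M\subset\mathcal M$, and $\Pi_{\mathcal M}$ is the orthogonal projection onto it. The following facts are standard [18]–[20].

**Fact 1.** An invariant subspace of dimension $n$ equals $(\Theta H^2)^\perp$ for a rational $d\times d$ inner function $\Theta$ whose determinant has $n$ zeros in $\mathbb D$. For an orthonormal basis $h^1,\dots,h^n$ of this subspace,
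$$(1-|z|^2)\sum\nolimits_i h^i(z)h^i(z)^*=I-\Theta(z)\Theta(z)^* .$$
If a matrix function $f$ is analytic near $\overline{\mathbb D}$ and invertible on $\partial\mathbb D$, then $fH^2$ is closed, and its codimension is the number of zeros of $\det f$ in $\mathbb D$.

**Fact 2 (Carleson embedding).** Suppose a positive measure $\nu$ on $\mathbb D$ gives mass at most $\Lambda\ell$ to every disk of radius $\ell$ centered on $\partial \mathbb D$. We call $\Lambda$ a Carleson constant of $\nu$. Then
$$\int\|h\|^2d\nu\lesssim\Lambda\|h\|^2,\qquad \Big\|\int\frac{\phi(\zeta)\,d\nu(\zeta)}{1-\bar\zeta w}\Big\|^2\lesssim\Lambda\int\|\phi\|^2d\nu .$$

**Fact 3.** If $\mathcal M$ and $\mathcal M'$ have the same finite dimension, then $\|\Pi_{\mathcal M}-\Pi_{\mathcal M'}\|$ is the largest distance from a unit vector of $\mathcal M$ to $\mathcal M'$.

### A. Problem Setup

Let $G(z)=\sum_{k\ge1}G_kz^{-k}$ be a nonzero, stable, rational transfer matrix with $d$ rows. For an input direction $v$, identify $Gv$ with $\sum_{k\geq 0} G_{k+1}v\,w^k\in H^2$. These functions and their backward shifts span an invariant subspace $\mathcal M(G)$. It consists of the free responses of a minimal realization, and its dimension is the McMillan degree $n$.

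The *settling time* of a finite dimensional invariant subspace $\mathcal M$ is the least $T\ge1$ such that $\|U^Th\|\le\|h\|/2$ for all $h\in\mathcal M$. The settling time of $G$ is that of $\mathcal M(G)$.

An *$n$-term expansion* is a sum
$$G'(z)=\sum_{j=1}^n\frac{c_jb_j}{z-p_j},\qquad p_j\in\mathbb D,$$
with nonzero complex columns $c_j$ and complex rows $b_j$. The $p_j$ may repeat, which gives simple poles with residues of higher rank.

Let $\phi_j$ be the function $c_j/(1-p_jw)$, normalized in $H^2$. The *condition number* $\kappa$ of the expansion is the ratio of the extreme singular values of the map $\beta\mapsto\sum_j\beta_j\phi_j$. Thus $\kappa^2$ is the condition number of the Gram matrix of the basis, and $\kappa$ measures the possible cancellation among the terms.

We use two notions of accuracy:
$$\|(G-G')v\|_{\mathcal H_2}\le\epsilon\|Gv\|_{\mathcal H_2}\quad\text{for all }v, \tag{1}$$
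$$\|G-G'\|_{\mathcal H_\infty}\le\epsilon\|G\|_{\mathcal H_\infty}. \tag{2}$$

## III. Review of System Level Synthesis

Consider a real plant $x(k+1)=A_px(k)+B_pu(k)+\hat Bw(k)$ with output $y=C_px+D_pu$. In the formulation of [2], SLS minimizes
$$J(\Phi_x,\Phi_u)=\|E\|_{\mathcal H_2}+\lambda\|E\|_{\mathcal H_\infty},\qquad E=(C_p\Phi_x+D_p\Phi_u)\hat B-T_{\rm desired}.$$
The variables are real, stable, strictly proper transfer matrices satisfying
$$(zI-A_p)\Phi_x-B_p\Phi_u=I. \tag{3}$$
SPA restricts $\Phi_u$ to have simple poles in a chosen finite set.

When the optimum is rational, and under geometric assumptions on that set, [2, Theorem 1] bounds the suboptimality by a constant times the distance from the optimal poles to the chosen ones. The constant depends on the optimal poles and their coefficients. The results below concern poles adapted to the response being approximated. Their constants are absolute.

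## IV. Main Results

### A. Well Conditioned Expansions

**Theorem 1 (Upper Bound).** There is an absolute constant $a_1$ with the following property. Let $\epsilon\in(0,1/2]$, let $G$ have degree $n$ and settling time $T$, and put $\Lambda=1+\log\min\{n,T\}$.

a. Some $n$-term expansion satisfies (1) and has $\kappa\le(\Lambda/\epsilon)^{a_1}$.

b. Some $n$-term expansion satisfies both (1) and (2) and has $\kappa\le((1+\log T)/\epsilon)^{a_1}$.

c. Let $A\in\mathbb C^{n\times n}$ satisfy $\|A\|\le1$ and $\|A^T\|\le1/2$. Then some $A'\in\mathbb C^{n\times n}$ satisfies
$$\sup_{k\ge0}\|A^k-A'^k\|\le\epsilon,\qquad\kappa_V(A')\le(\Lambda/\epsilon)^{a_1}.$$

The theorem asserts existence, and we give no efficient procedure for finding the poles. The expansion may be complex even when $G$ is real. A real design is obtained by taking the real part of its output.

**Corollary 1 (SLS Certificate).** Suppose $A_p$ is stable, and put $P(z)=C_p(zI-A_p)^{-1}B_p+D_p$. Let $(\Phi_x,\Phi_u)$ be any rational feasible pair in which $\Phi_u\neq 0$ has degree $n$ and settling time $T$. Let $G'$ be the expansion of $\Phi_u$ from Theorem 1(b). Let $\Phi_u'$ have as its impulse response the real part of that of $G'$, and define $\Phi_x'$ by (3). Then $(\Phi_x',\Phi_u')$ is feasible, $\Phi_u'$ has only simple poles, and
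$$J(\Phi_x',\Phi_u')\le J(\Phi_x,\Phi_u)+\epsilon\|P\|_{\mathcal H_\infty}\|\hat B\|\big(\|\Phi_u\|_{\mathcal H_2}+\lambda\|\Phi_u\|_{\mathcal H_\infty}\big).$$

The design is implemented by the $n$ complex modes of $G'$. As a real transfer matrix, $\Phi_u'$ has degree at most $2n$.

### B. Lower Bounds

**Theorem 2 (Lower Bound).** There are absolute constants $\epsilon_0\in(0,1/4)$ and $a_0>0$ with the following property. For every $m=3^r$, $r\ge1$, there is a real, stable, minimal system $(A,B,C)$ with $m$ inputs, $m$ outputs, and $n<3\cdot4^m$ states. It satisfies $\|A\|\le1$, its settling time is at most $2\cdot4^m$, and the following hold.

a. For $G=C(zI-A)^{-1}$, every expansion with at most $n$ terms that satisfies (1) with $\epsilon=\epsilon_0$ has $\kappa\ge m^{a_0}/2$.

b. For $G=C(zI-A)^{-1}B$, every expansion with at most $n$ terms that satisfies (2) with $\epsilon=\epsilon_0$ has $\kappa\ge m^{a_0}/2$.

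c. Every $A'\in\mathbb C^{n\times n}$ with $\sup_k\|A^k-A'^k\|\le\epsilon_0$ has $\kappa_V(A')\ge m^{a_0}$.

The theorem covers all complex poles and coefficients. It does not cover expansions with more than $n$ terms.

**Corollary 2 (Worst-Case Growth).** Fix $\epsilon\in(0,\epsilon_0]$. For each $G$, take the infimum of $\kappa$ over expansions that satisfy (2) and whose number of terms is the degree of $G$. Let $\kappa^*(T)$ be the supremum of this quantity over all $G$ with settling time at most $T$. Then for $T\ge128$,
$$(\log T)^{a_0}\lesssim\kappa^*(T)\le\big((1+\log T)/\epsilon\big)^{a_1}.$$
The same bounds hold with (1) in place of (2). With (1), they also hold with $n$ in place of $T$ for the class of systems of degree at most $n$, where $n\ge192$.

## V. Example

The system in Theorem 2 is a feedback delay network [16]. It has $m=3^r$ loops of geometrically increasing length. The loops are weakly mixed at one point and lose energy at the opposite point.

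We first define the mixing. Divide $\{1,\dots,m\}$ repeatedly into three equal consecutive parts, and call the resulting sets *triadic intervals*. Let $u_I\in\mathbb R^m$ be the normalized indicator of such an interval $I$. If $I$ has children $I_1,I_2,I_3$ in increasing order, put
$$L_I=u_{I_2}u_{I_1}^*+u_{I_3}u_{I_2}^*-u_{I_3}u_{I_1}^*,\qquad L=\sum\nolimits_IL_I,\qquad H=L-L^* .$$
The matrix $L_I-L_I^*$ has norm $\sqrt3$ and acts on the plane $\operatorname{span}\{u_{I_1},u_{I_2},u_{I_3}\}\ominus u_I$. These planes are mutually orthogonal, so $\|H\|=\sqrt3$. The strictly lower triangular part of $H$ is $L$, and
$$u_I^*L_Iu_I=1/3. \tag{4}$$

Let $N_l=4^l$. The state space has the orthonormal basis $e_{l,k}$, where $1\le l\le m$ and $-N_l\le k<N_l$. Hence $n<3\cdot4^m$. For $t\in(0,1/4]$, define
$$Se_{l,k}=e_{l,k+1}\quad(k<N_l-1),\qquad Se_{l,N_l-1}=t\,e_{l,-N_l}.$$
Let $J_k$ map the $l$th unit vector of $\mathbb C^m$ to $e_{l,k}$ if that vector exists, and to zero otherwise. Write $J=J_0$ and
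$$A(s)=\big(I+J(e^{sH}-I)J^*\big)S. \tag{5}$$

The example is $A=A(s)$ with $s=t^3$, where $t$ is a small absolute constant fixed in Section VI. The $l$th column of $B$ is $\sqrt{1-t^2}\,e_{l,-N_l}$, and the $l$th row of $C$ is $\sqrt{1-t^2}\,e_{l,N_l-1}^*$. Since $e^{sH}$ is orthogonal, so is
$$\begin{bmatrix}A&B\\C&-tI\end{bmatrix}. \tag{6}$$
Thus the network with feedthrough $-tI$ is lossless.

The $m$ time scales of this system are well separated, and every accurate approximation inherits the separation. By (4), splitting a suitable state among the three children of an interval increases the sum of its squared norms by a fixed factor. The proof shows that this gain survives at all $r$ levels under any small perturbation.

## VI. Proofs

Theorem 1 follows from an approximation result for invariant subspaces.

**Lemma 1.** Let $\mathcal M$ be invariant, with dimension $n$ and settling time at most $T$. Let $\Lambda=1+\log\min\{n,T\}$ and $\gamma\in(0,1/2]$. There is a subspace $\mathcal M'$ with $\|\Pi_{\mathcal M}-\Pi_{\mathcal M'}\|\le\gamma$ that has a basis of $n$ functions $c_j/(1-p_jw)$ with $\kappa\le(\Lambda/\gamma)^{O(1)}$.

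Two technical lemmas come first. One moves the zeros of a matrix function away from prescribed curves, and the other treats a single time scale.

**Lemma 2.** Let a square matrix function $F$ and scalar functions $\psi_1,\dots,\psi_q$ be analytic in an open disk, with $\det F\not\equiv0$. Let $\Gamma_1,\dots,\Gamma_q$ be compact connected subsets of that disk, where $\Gamma_i$ is a finite union of segments and circular arcs of total length $\ell_i>0$. Suppose that for every $i$,
$$|\psi_i|\ge1\text{ on }\Gamma_i,\qquad\sum\nolimits_j\max_{\Gamma_i}|\psi_j|\le\Lambda_0 .$$
For every $\delta>0$ there are matrices $X_j$ with $\|X_j\|\le8\Lambda_0\delta$ such that $f=F+\sum_jX_j\psi_j$ is invertible on each $\Gamma_i$. Moreover,
$$\max_{\Gamma_i}\|f^{-1}\|\le\max\Big\{\frac4\delta,\ \frac{64\,\ell_i}{\delta^2}\max_{\Gamma_i}\|f'\|\Big\}. \tag{7}$$

*Proof of Lemma 2.* The matrix $M_{ij}=\max_{\Gamma_i}|\psi_j|$ has row sums at most $\Lambda_0$. Hence the row vector $\rho=\sum_{k\ge0}(2\Lambda_0)^{-k}\mathbf 1^\top M^k$ is positive and satisfies $\rho M\le2\Lambda_0\rho$. Let $\mu_i$ be normalized arc length on $\Gamma_i$, and choose the $X_j$ to maximize
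$$\delta^2\sum_i\rho_i\int\log|\det f|^2d\mu_i-\sum_j\rho_j\|X_j\|_F^2 .$$
This function is upper semicontinuous, is finite at zero, and tends to $-\infty$ at infinity. So a maximizer exists. At the maximizer, $\det f$ has finitely many zeros on the $\Gamma_i$.

Fix unit vectors $u,v$ and put $g=v^*f^{-1}u$. Replacing $X_j$ by $X_j+\zeta uv^*$ multiplies $\det f$ by $1+\zeta\psi_jg$. Therefore, for every $\zeta\in\mathbb C$,
$$\delta^2\sum_i\rho_i\int\log|1+\zeta\psi_jg|^2d\mu_i\le\rho_j\big(|\zeta|^2+2\operatorname{Re}(\bar\zeta u^*X_jv)\big). \tag{8}$$
Average over the circle $|\zeta|=e/\lambda$. By Jensen's formula the integrands become $2\log^+(e|\psi_jg|/\lambda)$, which are nonnegative. Keeping only $i=j$ gives
$$\mu_j\{|g|>\lambda\}\le4/(\delta\lambda)^2,\qquad\text{and hence}\qquad\int|g|\,d\mu_j\le4/\delta. \tag{9}$$

Let $f$ be invertible at $z\in\Gamma_i$. Put $N=\|f(z)^{-1}\|$ and $\theta=\max_{\Gamma_i}\|f'\|$, and choose $u,v$ with $|g(z)|=N$. Within distance $1/(4\theta N)$ of $z$ along $\Gamma_i$, the inverse of $f$ changes by at most $N/3$, so $|g|>N/2$. Since $\Gamma_i$ is connected, (9) gives
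$$\min\{1,\,1/(4\theta N\ell_i)\}\le16/(\delta N)^2 .$$
This is the bound (7) at $z$. Such points are dense in $\Gamma_i$, so $f$ is invertible on all of $\Gamma_i$ and (7) holds.

We may now differentiate (8) at $\zeta=0$. Using (9),
$$\rho_j|u^*X_jv|\le\delta^2\sum\nolimits_i\rho_iM_{ij}\,\frac4\delta\le8\Lambda_0\delta\rho_j .$$
As $u$ and $v$ were arbitrary, $\|X_j\|\le8\Lambda_0\delta$. ∎

**Lemma 3.** If $Y$ is a square matrix with $\|Y\|\le1$ and $\eta\in(0,1/2]$, then some $\tilde Y$ satisfies $\|\tilde Y-Y\|\le\eta$ and $\kappa_V(\tilde Y)\le\eta^{-O(1)}$.

*Proof of Lemma 3.* Divide $[-2,2]^2$ into $q=16/\omega^2$ square cells with side $\omega\le1$ and centers $\lambda_c$. The value of $\omega$ is chosen below. The grid is connected and has length $\lesssim1/\omega$.

Apply Lemma 2 to the grid with $F(z)=zI-Y$, $\psi_1=1$, and $\delta=\eta/16$. This gives $Y_1$ with $\|Y_1-Y\|\le\eta/2$ whose resolvent is $\lesssim1/(\omega\eta^2)$ on the grid. Integrating around a cell shows that its spectral projection $P_c$ satisfies
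$$\|P_c\|\le K,\qquad\|(Y_1-\lambda_c)P_c\|\le K\omega,$$
where $1\le K\lesssim\eta^{-2}$ is independent of $\omega$.

Let $V$ have as its columns orthonormal bases of the ranges of the $P_c$, and let $\pi_c$ be the corresponding coordinate projections. Then $\|V\pi_c\|\le1$, $\|\pi_cV^{-1}\|\le K$, and
$$V^{-1}Y_1V=N+Z,\qquad N=\sum\nolimits_c\lambda_c\pi_c,$$
where $Z$ is block diagonal and $\|Z\|\le K\omega$. We will remove the effect of $Z$ by a perturbation that $V$ does not amplify much.

Let $R$ be the spectral projection of $V^*V$ for $[\tau^{-2},\tau^2]$, where $\tau=C_1K^2\omega^{-1/4}$ and $C_1$ is a large absolute constant. Then $\|VR\|\le\tau$ and $\|RV^{-1}\|\le\tau$. Since $I-R\le\tau^{-2}(V^*V+(V^*V)^{-1})$, we also have
$$\|\pi_c(I-R)\|\le\alpha:=2K/\tau\le1/12 .$$

Write $|X|=\max_c\|\pi_cX\|$. For block diagonal $D$, the identity
$$D-RDR=(I-R)D+D(I-R)-(I-R)D(I-R)$$
gives $|D-RDR|\le3\alpha\|D\|$. Let $\mathcal D$ be the set of block diagonal $D$ with $\|D-Z\|\le12\alpha K\omega$. For $D\in\mathcal D$, put $\Delta=Z-RDR$. Then
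$$\|D\|\le2K\omega,\qquad|D-RDR|\le6\alpha K\omega,\qquad|\Delta|\le18\alpha K\omega .$$

Define $\Omega_c=\sum_{c'\ne c}\pi_{c'}/(\lambda_c-\lambda_{c'})$. We have
$$\sum_{c'\ne c}|\lambda_c-\lambda_{c'}|^{-2}\lesssim\omega^{-2}\log(2/\omega)\lesssim\omega^{-5/2}.$$
Hence $\|\Omega_c\Delta\|\lesssim\omega^{-5/4}|\Delta|\lesssim1/C_1$. The same estimate applies to $(zI-N)^{-1}\Delta$ on the circle $|z-\lambda_c|=\omega/2$. Fix $C_1$ so that both norms are at most $1/2$.

Set $X_c=(I-\Omega_c\Delta)^{-1}\pi_c$. Then $\|X_c\|\le2$, $\pi_cX_c=\pi_c$, and
$$(N+\Delta)X_c=\lambda_cX_c+\pi_c\Delta X_c .$$
The continuous map $D\mapsto Z+\sum_c\pi_c(D-RDR)X_c$ sends $\mathcal D$ into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, $\pi_c\Delta X_c=0$ for every $c$. Thus $N+\Delta$ is diagonalizable, with eigenvalues among the $\lambda_c$. Its resolvent is at most $4/\omega$ on the circles above, so its spectral projections have norm at most $2$.

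Let $\tilde Y=V(N+\Delta)V^{-1}$. Then
$$\|\tilde Y-Y_1\|=\|VRDRV^{-1}\|\le2K\omega\tau^2\lesssim K^5\omega^{1/2}.$$
This is at most $\eta/2$ for a suitable $\omega\ge\eta^{O(1)}$. Since $\|V\|\|V^{-1}\|\le Kq$, the spectral projections of $\tilde Y$ have norm at most $2Kq$. There are at most $q$ of them, so $\kappa_V(\tilde Y)\le2Kq^2$. ∎

*Proof of Lemma 1.* Write $\mathcal M=(\Theta H^2)^\perp$. We cover the region where $\Theta$ is nearly singular by boxes, move the zeros of $\det\Theta$ off their boundaries, and then apply Lemma 3 inside each box.

*Step 1: the boxes.* Take $\{|z|\le1/2\}$ as a box of size $1$. For $j\ge1$, cut the annulus $1-2^{-j}\le|z|\le1-2^{-j-1}$ into $2^j$ equal closed sectors, and call them boxes of size $2^{-j}$. Denote the size of $Q$ by $y_Q$. Let $\mathcal Q$ be the family of boxes $Q$ containing a point $\zeta_Q$ at which the least singular value of $\Theta$ is at most $1/2$.

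By Fact 1, each $Q\in\mathcal Q$ has a unit vector $u$ with
$$2y_Q\sum\nolimits_i|u^*h^i(\zeta_Q)|^2\ge3/4. \tag{10}$$
For a unit vector $h\in\mathcal M$ and $z\in\overline{\mathbb D}$, we have $\|h(z)\|\le\sum_k\|h_k\|\le2\sqrt T$. The sum in (10) is therefore at most $4T$, so $y_Q\gtrsim1/T$.

For the boxes of any one size, $\sum y_Q\delta_{\zeta_Q}$ has an absolute Carleson constant. Summing (10) over these boxes and using Fact 2 shows that there are $\lesssim n$ of them.

A disk of radius $\ell$ centered on $\partial\mathbb D$ meets only boxes of size $y\le2\ell$. The members of $\mathcal Q$ of size $y$ that meet it have total size $\lesssim\min\{\ell,ny\}$, and only $O(1+\log T)$ sizes occur. Hence both
$$\sum\nolimits_{Q\in\mathcal Q}y_Q\delta_{\zeta_Q}\qquad\text{and}\qquad\sum\nolimits_{Q\in\mathcal Q}|d\zeta|\big|_{\partial Q}$$
have Carleson constant $\lesssim\Lambda$.

*Step 2: clearing the boundaries.* Order $\mathcal Q$ by nonincreasing size. Following [13], define
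$$p_Q(z)=y_Q\frac{1+\bar\zeta_Qz}{1-\bar\zeta_Qz},\qquad\psi_Q(z)=C_2\Big(\frac{y_Q}{1-\bar\zeta_Qz}\Big)^2\exp\Big(-\frac1\Lambda\sum_{Q'\ge Q}p_{Q'}(z)\Big).$$
For $z\in Q$ and $Q'\ge Q$,
$$\operatorname{Re}p_{Q'}(z)\lesssim\frac{y_{Q'}(1-|z|^2)}{|1-\bar\zeta_{Q'}z|^2}.$$
By Fact 2 applied to a normalized reproducing kernel, these terms sum to $\lesssim\Lambda$. So $|\psi_Q|\ge1$ on $Q$ for a suitable absolute constant $C_2$.

On $\overline{\mathbb D}$ we have $y_Q^2/|1-\bar\zeta_Qz|^2\lesssim\operatorname{Re}p_Q(z)$. The inequality $\sum_ix_i\exp(-\sum_{j\ge i}x_j)\le1$, valid for $x_i\ge0$, then gives $\sum_Q|\psi_Q|\lesssim\Lambda$. The mean value inequality on a neighborhood of any box $Q'$ gives $\sum_Q\max_{Q'}|\psi_Q|\lesssim\Lambda$.

Apply Lemma 2 with $F=\Theta$, the curves $\partial Q$, and $\delta$ a small absolute multiple of $\gamma/\Lambda^2$. The resulting $f$ satisfies $\|f-\Theta\|\le\gamma/2$ on $\overline{\mathbb D}$. Cauchy's estimate gives $\|f'\|\lesssim1/y_Q$ on $Q$, so (7) yields
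$$\|f^{-1}\|\lesssim\delta^{-2}\quad\text{on every }\partial Q,\ Q\in\mathcal Q. \tag{11}$$
All zeros of $\det f$ in $\overline{\mathbb D}$ lie in the interiors of these boxes. There are $n$ of them, by the homotopy from $\Theta$ to $f$.

Thus $\mathcal M_1=(fH^2)^\perp$ is invariant and has dimension $n$. For $h\in\mathcal M_1$ and a unit vector $g\in H^2$,
$$|\langle h,\Theta g\rangle|=|\langle h,(\Theta-f)g\rangle|\le\gamma\|h\|/2 .$$
By Fact 3, $\|\Pi_{\mathcal M}-\Pi_{\mathcal M_1}\|\le\gamma/2$.

*Step 3: decomposition by boxes.* Let $A_1=U|_{\mathcal M_1}$. Its adjoint is multiplication by $w$ followed by $\Pi_{\mathcal M_1}$. If $\zeta\in\mathbb D$ and $f(\zeta)$ is invertible, direct substitution shows that
$$(\zeta I-A_1^*)^{-1}h=\Pi_{\mathcal M_1}\frac{h(w)-f(w)f(\zeta)^{-1}h(\zeta)}{\zeta-w}. \tag{12}$$
So the spectrum of $A_1^*$ lies inside the boxes. By (11), its resolvent is $\lesssim\delta^{-2}/y_Q$ on $\partial Q$.

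Let $E_Q$ be the spectral projection of $A_1^*$ for $Q$. Integrating (12), with $|w|=1$, gives
$$E_Qh=\Pi_{\mathcal M_1}\Big[\frac{f(w)}{2\pi i}\oint_{\partial Q}\frac{f(\zeta)^{-1}h(\zeta)}{w-\zeta}\,d\zeta\Big].$$
On the unit circle, $1/(w-\zeta)$ is $\bar w$ times the conjugate of $1/(1-\bar\zeta w)$. Both inequalities in Fact 2 therefore apply, and they give $\|\sum_Q\pm E_Q\|\lesssim\Lambda\delta^{-2}$ for every choice of signs.

Let $K\geq 1$ be a sufficiently large absolute multiple of $\Lambda\delta^{-2}$. Let $\mathcal M_Q$ be the range of $E_Q^*$, and write $h=\sum h_Q$ with $h_Q\in\mathcal M_Q$. Averaging over signs gives
$$K^{-2}\|h\|^2\le\sum\nolimits_Q\|h_Q\|^2\le K^2\|h\|^2. \tag{13}$$

*Step 4: diagonalization inside the boxes.* Put $A_Q=U|_{\mathcal M_Q}$ and $C_Qh=h(0)$, so that $h_Q(w)=C_Q(I-wA_Q)^{-1}h_Q$. The spectrum of $A_Q$ lies inside the conjugate box $\bar Q$, and its resolvent is at most $K/y_Q$ on $\partial\bar Q$. A contour integral gives $\|A_Q-\bar\zeta_QI\|\lesssim Ky_Q$. Since $C_Q^*C_Q=I-A_Q^*A_Q$, it follows that $\|C_Q\|^2\lesssim Ky_Q$.

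Let $\eta$ be a small absolute multiple of $\gamma/K^5$. After rescaling, Lemma 3 gives $\tilde A_Q$ with
$$\|\tilde A_Q-A_Q\|\lesssim K\eta y_Q,\qquad\kappa_V(\tilde A_Q)\le\eta^{-O(1)} .$$
The spectrum of $\tilde A_Q$ stays inside $\bar Q$, and the two resolvents differ by $\lesssim K^3\eta/y_Q$ on $\partial\bar Q$.

Define $\Psi h=\sum_QC_Q(I-w\tilde A_Q)^{-1}h_Q$ on $\mathcal M_1$. By Cauchy's formula,
$$\Psi h-h=\sum_Q\frac1{2\pi i}\oint_{\partial\bar Q}C_Q\big[(\zeta I-\tilde A_Q)^{-1}-(\zeta I-A_Q)^{-1}\big]h_Q\,\frac{d\zeta}{1-\zeta w}.$$
Fact 2 and (13) give
$$\|\Psi h-h\|^2\lesssim\Lambda\sum\nolimits_Qy_Q\cdot Ky_Q\cdot(K^3\eta/y_Q)^2\|h_Q\|^2\lesssim K^{10}\eta^2\|h\|^2 .$$
Our choice of $\eta$ therefore ensures $\|\Psi h-h\|\le\gamma\|h\|/2$.

The subspace $\mathcal M'=\Psi\mathcal M_1$ has dimension $n$ and satisfies $\|\Pi_{\mathcal M}-\Pi_{\mathcal M'}\|\le\gamma$. An eigenvector $x$ of $\tilde A_Q$ with eigenvalue $p$ is mapped to $C_Qx/(1-pw)$. Scale each eigenvector matrix so that its least singular value is $1$. By (13), the resulting basis of $\mathcal M'$ has condition number at most $3K^2\eta^{-O(1)}$. Normalizing the basis vectors at most squares this number. ∎

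The next lemma passes from subspaces to matrices.

**Lemma 4.** Let $\mathcal M,\mathcal M'$ be finite dimensional invariant subspaces with $\|\Pi_{\mathcal M}-\Pi_{\mathcal M'}\|\le\gamma\le1/2$, and let $A=U|_{\mathcal M}$. Suppose $\mathcal M'$ has a basis of functions $c_j/(1-p_jw)$ with condition number $\kappa$. Then some operator $A'$ on $\mathcal M$ satisfies $\sup_k\|A^k-A'^k\|\le2\gamma$ and $\kappa_V(A')\le2\kappa$.

*Proof of Lemma 4.* The map $\Pi=\Pi_{\mathcal M}|_{\mathcal M'}$ is invertible, with $\|\Pi\|\le1$ and $\|\Pi^{-1}\|\le2$. Put $A'=\Pi U\Pi^{-1}$. The given basis consists of eigenvectors of $U$, so $\kappa_V(A')\le2\kappa$. Finally,
$$(A'^k-A^k)\Pi=\Pi_{\mathcal M}U^k(I-\Pi_{\mathcal M})|_{\mathcal M'},$$
and the right side has norm at most $\gamma$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $\mathcal M(G)$ and define $G'$ by $G'v=\Pi_{\mathcal M'}Gv$. This is an $n$-term expansion satisfying (1) with $\epsilon=\gamma$, which proves (a).

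For (b), write $\mathcal M'=(\Theta'H^2)^\perp$. Fix a unit vector $v$ and put $g=Gv$. Then $g-G'v=\Theta'\psi$ for some $\psi\in H^2$. For a scalar polynomial $\phi$, let $\phi^\sharp$ denote the adjoint of multiplication by $\phi$ on $H^2$. It preserves $\mathcal M(G)$ and commutes with the adjoint of multiplication by $\Theta'$. Hence
$$\|\phi^\sharp\psi\|=\operatorname{dist}(\phi^\sharp g,\mathcal M')\le\gamma\|\phi^\sharp g\|\le\gamma\|G\|_{\mathcal H_\infty}\|\phi\|_{H^2}. \tag{14}$$
Taking $\phi=w^k$ in the first inequality gives $\|\psi_k\|\le\gamma2^{-\lfloor k/T\rfloor}\|G\|_{\mathcal H_\infty}$.

Every scalar $H^1$ function $\chi$ is a product of two $H^2$ functions whose norms multiply to $\|\chi\|_{H^1}$. So (14) implies, for polynomials $\chi$ and unit vectors $u$,
$$|\langle\psi,\chi u\rangle|\le\gamma\|G\|_{\mathcal H_\infty}\|\chi\|_{H^1}.$$
Take $\chi(w)=\sum_{k<N}\bar x^kw^k$ with $|x|=1$ and $N=T\lceil\log_2(2T)\rceil$. Its $H^1$ norm is $\lesssim1+\log T$. This bounds the first $N$ terms of $\psi(x)$, and the remaining terms have total norm at most $\gamma\|G\|_{\mathcal H_\infty}$. Thus
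$$\|G-G'\|_{\mathcal H_\infty}\lesssim\gamma(1+\log T)\|G\|_{\mathcal H_\infty}.$$
Choosing $\gamma$ to be a small multiple of $\epsilon/(1+\log T)$ proves (b).

For (c), the map $x\mapsto(I-A^*A)^{1/2}(I-wA)^{-1}x$ is an isometry onto an invariant subspace, and it carries $A$ to $U$. Apply Lemmas 1 and 4 with $\gamma=\epsilon/2$. ∎

*Proof of Corollary 1.* Since $A_p$ is stable, $\Phi_x'$ is stable and strictly proper. The change in $E$ is $P(\Phi_u'-\Phi_u)\hat B$. Taking the real part of an impulse response increases neither its $\mathcal H_2$ norm nor its $\mathcal H_\infty$ norm. Now use (1), (2), and the triangle inequality. ∎

We turn to the lower bound, using the notation of Section V. Let $P_j$ be the orthogonal projection onto the loops $l\le j$, and define
$$W=\sum_{k<0}J_kLJ_k^*+\sum_{k\ge0}J_kL^*J_k^* .$$
With $P=P_j$ and $Q=I-P_j$, the commutator of $W$ and $P_j$ is
$$[W,P_j]=\sum_{k<0}QJ_kHJ_k^*P+\sum_{k\ge0}PJ_kHJ_k^*Q. \tag{15}$$
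The ranges of the $J_k$ are orthogonal, so $\|[W,P_j]\|\le\sqrt3$. All implied constants below are independent of $t$ and $m$.

**Lemma 5.** Let $t$ be smaller than a suitable absolute constant, and let $s=t^3$. Then $\|A^{2N_m}\|\le1/2$. Moreover, every $A'$ with $\sup_k\|A'^k-A^k\|\le t^5$ has spectral projections $0=E_0,E_1,\dots,E_m=I$ such that $E_iE_j=E_{\min\{i,j\}}$ and
$$\|E_j-P_j+s[W,P_j]\|\lesssim st. \tag{16}$$

*Proof of Lemma 5.* We first allow $s$ to be complex, with $|s|\le1/10$. Then $\Delta=e^{sH}-I$ has norm at most $2|s|$.

A state in loop $l$ returns to position $0$ every $2N_l$ steps, multiplied by $t$. Consequently the maps
$$x\mapsto(J^*S^kx)_{k\ge1},\qquad(v_k)_{k\ge0}\mapsto\sum\nolimits_kS^kJv_k$$
have norm at most $(1-t^2)^{-1/2}\le2$. Convolution with $(J^*S^kJ)_{k\ge1}$ has norm at most $t/(1-t)\le1$.

For $y_k=J^*SA(s)^kx$, variation of constants gives
$$A(s)^kx=S^kx+\sum_{i<k}S^{k-1-i}J\Delta y_i .$$
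Applying $J^*S$ shows that $\|y\|_{\ell^2}\le2\|x\|/(1-\|\Delta\|)\le4\|x\|$. Hence
$$\sup\nolimits_k\|A(s)^k-S^k\|\le16|s|. \tag{17}$$
Since $\|S^{2N_m}\|\le t$, the first claim follows.

Fix $j\ge1$ and put $N=N_j$. On the loops $l\le j$, the matrix $S^{4N}$ has norm at most $t^2$. On the other loops, its inverse has norm at most $1/t$. Its resolvent is therefore at most $4/t$ on the circle $|z|=t/2$.

For any $X$ with $\|X-S^{4N}\|\le t/8$, let $\mathcal E(X)$ be the spectral projection of $X$ for $|z|<t/2$. The resolvent of $X$ is at most $8/t$ on that circle, so
$$\|\mathcal E(X)\|\le4,\qquad\|\mathcal E(X)-\mathcal E(X')\|\le(32/t)\|X-X'\|. \tag{18}$$
By (17), $E(s)=\mathcal E(A(s)^{4N})$ is analytic and bounded by $4$ for $|s|\le t/128$. Also $E(0)=P$. With $\dot E$ the derivative at zero, Cauchy's estimate gives
$$\|E(s)-P-s\dot E\|\lesssim|s|^2/t^2\qquad(|s|\le t/256). \tag{19}$$

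We next compute $\dot E$. Its diagonal blocks with respect to $P$ and $Q$ vanish, because $E(s)^2=E(s)$. Differentiating $[A(s),E(s)]=0$ gives $[S,\dot E]=-[JHJ^*S,P]$. Solving for the two remaining blocks by iteration yields the convergent series
$$-\dot E=\sum_{k\ge1}(QS^{-k}J)H(J^*S^kP)+\sum_{k\ge0}(PS^kJ)H(J^*S^{-k}Q). \tag{20}$$

Consider the second sum. In $k$ steps, a state starting at $e_{l,0}$ is multiplied by $t^{\nu}$, where $\nu=\lfloor(k+N_l)/(2N_l)\rfloor$. Group the indices into the windows
$$\mathcal K_0=[0,4N),\qquad\mathcal K_i=[4N(2i-1),\,4N(2i+1))\quad(i\ge1).$$

- For $l>j$ and $k\in\mathcal K_i$, we have $\nu\le i$, and the positions visited within the window are distinct. So the block column $(J^*S^{-k}Q)_{k\in\mathcal K_i}$ has norm at most $t^{-i}$. For $i=0$ it equals $(J_k^*Q)_{k\in\mathcal K_0}$.
- For $l\le j$ and $k\in\mathcal K_i$ with $i\ge1$, we have $\nu\ge4i-2$. Repeated visits to a position have distinct values of $\nu$. So the block row $(PS^kJ)_{k\in\mathcal K_i}$ has norm at most $2t^{4i-2}$. For $i=0$ it differs from $(PJ_k)_{k\in\mathcal K_0}$ by at most $2t$ in norm.

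The second sum in (20) therefore differs from the second sum in (15) by at most $\sqrt3\,(2t+\sum_{i\ge1}2t^{3i-2})\lesssim t$. The first sums are compared in the same way, with rows and columns exchanged, $k-1$ in place of $k$ in the exponents and windows, and $J_{-k}$ in place of $J_k$. Thus $\|\dot E+[W,P]\|\lesssim t$.

Now set $s=t^3$ and $E_j=\mathcal E(A'^{\,4N_j})$. This is the spectral projection of $A'$ for the disk $|z|<(t/2)^{1/(4N_j)}$. The disks increase with $j$, so the projections are nested. By (18), $\|E_j-E(s)\|\le32t^4=32st$. Together with (19), this proves (16). For $j=m$, (16) says that the projection $E_m$ is within distance less than $1$ of $I$, so $E_m=I$. ∎

**Lemma 6.** If $t$ is smaller than a suitable absolute constant, the projections in Lemma 5 and the unit vector $x=Ju_{\{1,\dots,m\}}$ satisfy
$$\sum_{l=1}^m\|(E_l-E_{l-1})x\|^2\ge(1+s/3)^r .$$

*Proof of Lemma 6.* For a triadic interval $I=\{i+1,\dots,j\}$, put
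$$E_I=E_j-E_i,\qquad P_I=P_j-P_i,\qquad\xi_I=P_IE_Ix .$$
By (16), $\|E_I-P_I\|\lesssim s$. Since $E_I$ fixes $E_Ix$, it follows that $\|E_Ix-\xi_I\|\lesssim s\|\xi_I\|$.

If $I'$ is a child of $I$, then $\xi_{I'}=P_{I'}E_{I'}E_Ix$ and $P_{I'}E_Ix=P_{I'}\xi_I$. Substituting (16) and summing over the three children gives
$$\eta:=\sum\nolimits_{I'}\xi_{I'}=\xi_I+sZ\xi_I+e,\qquad\|e\|\lesssim st\|\xi_I\|, \tag{21}$$
where $Z=\sum_{I'\ne I''}P_{I'}WP_{I''}$, the sum being over pairs of distinct children.

Call the range of $J_k$ a *fiber*. The loops present in a fiber form a final segment of $\{1,\dots,m\}$. Say that the fiber *covers* an interval if all loops of that interval are present. The operator $Z$ preserves fibers. On each fiber it is the compression of $L_I$ or $L_I^*$ to the loops present, so $\|Z\|\le2$.

Let $D_I$ be the orthogonal projection onto the span of the vectors $J_ku_I$, taken over the fibers that cover $I$. Put $D=\sum_{I'}D_{I'}$, which is an orthogonal projection with $D\ge D_I$. We claim that
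$$D_IZD_I=\tfrac13D_I,\qquad(I-D)ZD_I=0=D_IZ(I-D),\qquad(I-D)Z(I-D)=0. \tag{22}$$
On a fiber covering $I$, both $Z$ and $Z^*$ have range in that of $D$, and (22) follows from (4). On any other fiber $D_I=0$, and at most one child is partly present. Every nonzero term of $Z$ joins two different children, so at least one of them is covered. This gives the last identity in (22).

Define the indefinite quantity
$$\Phi_I=2\|D_I\xi_I\|^2-\|\xi_I\|^2 .$$
Split $\xi=\xi_I$ into the orthogonal parts $\xi^1=D_I\xi$, $\xi^2=(D-D_I)\xi$, and $\xi^3=(I-D)\xi$. Then
$$\Phi_I=\|\xi^1\|^2-\|\xi^2\|^2-\|\xi^3\|^2,\qquad\sum\nolimits_{I'}\Phi_{I'}=\langle(2D-I)\eta,\eta\rangle .$$
Expand the last expression using (21). By (22), the only first order term that does not involve $\xi^2$ is $\frac{2s}3\|\xi^1\|^2$. For absolute constants $C_3$ and $C_4$, we obtain
$$\begin{aligned}\sum\nolimits_{I'}\Phi_{I'}&\ge(1+\tfrac{2s}3)\|\xi^1\|^2+\|\xi^2\|^2-\|\xi^3\|^2-C_3s\|\xi^2\|\|\xi\|-C_3st\|\xi\|^2\\&\ge(1+\tfrac{2s}3)\|\xi^1\|^2-\|\xi^3\|^2-C_4st\|\xi\|^2 .\end{aligned}$$
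The second line uses $C_3s\|\xi^2\|\|\xi\|\le\|\xi^2\|^2+C_3^2s^2\|\xi\|^2$ and $s\le t$. Therefore
$$\sum\nolimits_{I'}\Phi_{I'}-(1+\tfrac s3)\Phi_I\ge s(\tfrac13-C_4t)\|\xi\|^2\ge0$$
once $t\le1/(3C_4)$.

For the whole interval, $\xi_I=x$ and $\Phi_I=1$. Iterating through the $r$ levels gives $\sum_l\Phi_{\{l\}}\ge(1+s/3)^r$. Finally, $\Phi_{\{l\}}\le\|\xi_{\{l\}}\|^2\le\|(E_l-E_{l-1})x\|^2$. ∎

*Proof of Theorem 2.* Fix $t$ small enough for Lemmas 5 and 6, and put
$$\epsilon_0=t^5/4,\qquad a_0=\frac{\log(1+t^3/3)}{2\log3}.$$
By Lemma 5, $A$ is stable. Since (6) is orthogonal, both Gramians of $(A,B,C)$ equal $I$, and the system is minimal. The map $x\mapsto C(I-wA)^{-1}x$ is an isometry that carries $A$ to $U$. Its range $\mathcal M$ equals $\mathcal M(G)$ in both (a) and (b), and has settling time at most $2N_m$.

Suppose $\sup_k\|A'^k-A^k\|\le t^5$ and $V$ diagonalizes $A'$. The matrices $V^{-1}(E_l-E_{l-1})V$ are disjoint coordinate projections. By Lemma 6,
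$$m^{2a_0}=(1+s/3)^r\le\sum\nolimits_l\|(E_l-E_{l-1})x\|^2\le\|V\|^2\|V^{-1}\|^2 .$$
Thus $\kappa_V(A')\ge m^{a_0}$ for every such $A'$, which proves (c).

For (a) and (b), let $\mathcal M'$ be the span of the functions $\phi_j$ of the expansion. It is invariant and has dimension at most $n$.

In case (a), every element of $\mathcal M$ has the form $Gv$. So each unit vector of $\mathcal M$ is within $\epsilon_0$ of $\mathcal M'$.

In case (b), losslessness gives $\|G\|_{\mathcal H_\infty}\le1+t\le2$. The Hankel operators of $G$ and $G'$ therefore differ by at most $2\epsilon_0$. The first is a partial isometry with range $\mathcal M$, and the range of the second lies in $\mathcal M'$. So each unit vector of $\mathcal M$ is within $2\epsilon_0$ of $\mathcal M'$.

In both cases $\dim\mathcal M'=n$, and Fact 3 gives $\|\Pi_{\mathcal M}-\Pi_{\mathcal M'}\|\le2\epsilon_0$. Lemma 4 produces $A'$ with $\sup_k\|A^k-A'^k\|\le t^5$ and $\kappa_V(A')\le2\kappa$. Hence $\kappa\ge m^{a_0}/2$. ∎

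*Proof of Corollary 2.* The upper bounds follow from Theorem 1. For the lower bounds, apply Theorem 2 with the largest $m=3^r$ such that $2\cdot4^m\le T$, or such that $3\cdot4^m\le n$. Then $m\gtrsim\log T$, or $m\gtrsim\log n$, respectively. ∎

## VII. Conclusion

At any fixed and sufficiently small accuracy, the worst-case condition number of a same-order simple pole approximation lies between two positive powers of the logarithm of the settling time. The upper bound holds for every order and number of channels, with complex coefficients allowed. The lower bound shows that no choice of poles removes the dependence on time scales.

The exponents $a_0$ and $a_1$ obtained here are far apart, and the true exponent is not determined. We have also not shown that the $\mathcal H_\infty$ bound holds with $\log n$ in place of $\log T$, or that the upper bound can be attained by a real transfer matrix of degree exactly $n$. An efficient algorithm for the pole selection would make Corollary 1 a design method.
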